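# Random Polls and Non-Conformists: How Weak Group Pressure Can Lead to Consensus at the Smallest Extreme Minority

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study opinion dynamics with group pressure in which the public opinion comes from unbiased random polls and some agents ignore it. The underlying averaging is reciprocal and links agents with close opinions, and the pressure $h(t)<1$ is non-increasing. We prove almost sure consensus whenever $\limsup h(t)\log t=\infty$ and the smallest possible poll exceeds the number of conformists by at most one. Both conditions are necessary for consensus from all initial states in the multidimensional Hegselmann–Krause model with at least two non-conformists. For the Hegselmann–Krause model under weak constant pressure, we also find where and when consensus occurs. Suppose that the extreme initial opinions are held by non-conformists, all other opinions lie strictly inside their convex hull, and the confidence radius is small. Then, with probability tending to one as $h\to0$, the whole group ends up next to the opinion of a *least numerous* extreme party. The time needed is exponential in $1/h$, with an explicit leading exponent.

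## I. Introduction

A model of opinion formation should tell whether a group will agree, on what, and how soon. Under bounded confidence, as in the Hegselmann–Krause (HK) model [3], a group usually splits into clusters that stop listening to each other. Conformity, documented by Asch [4], works in the opposite direction.

Cheng and Yu [2] combined the two effects by letting each HK agent put some weight on the mean opinion of the group. Zabarianska and Proskurnikov [1] extended this mechanism to arbitrary averaging rules and to any public opinion in the convex hull of the current opinions. Their motivating example was a poll of randomly selected participants. They proved consensus when the minimal conformity level has a divergent sum over time, and gave a logarithmic bound on the consensus time when that level is uniformly positive.

This theory requires everybody to conform, and [1] poses the case of *non-conformists* as an open problem. An isolated cluster of non-conformists influences others through the public opinion while hearing nobody. Yet it is not stubborn, since it yields as soon as somebody comes near.

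The closest rigorous results concern the HK model with truth seekers, where some agents are attracted to a fixed point [5]–[7]. Stubborn agents combined with random interactions are known to cause permanent fluctuations [8], and independent additive noise is known to merge bounded confidence clusters [9], [10]. The sampling error of a poll is different: it is common to all conformists, never pushes an opinion out of the convex hull, and vanishes at consensus. Victories of extremists or minorities have been observed in models that give them narrower confidence [11], fixed opinions [12], or a favorable tie-breaking rule [13]. Our non-conformists have none of these advantages.

This work treats the non-conformist problem of [1] for random polls and makes three contributions.

**First**, we give a consensus criterion for reciprocal averaging rules that link close opinions. Consensus is almost sure if polls can be small enough and the pressure is not $O(1/\log t)$. For the HK model in dimension at least two with at least two non-conformists, the criterion is necessary and sufficient. If polls are drawn with replacement, one conformist suffices to unite a group of any size.

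**Second**, for the HK model with such polls and weak constant pressure, we describe the route to consensus from every initial condition. The conformists gather into one bloc, which rare runs of unrepresentative polls carry to the remaining clusters. An explicit convex program gives the waiting times and, up to ties, the cluster reached next.

**Third**, in the same regime and for a small confidence radius, we locate the consensus. It lies next to the smallest of the extreme non-conformist parties. This holds when all other agents start strictly between these parties. In dimension $d\ge2$, it also holds for almost every placement of the parties, if at least $d+1$ of them are non-conformist. Thus polls that are individually unbiased produce an extreme outcome.

Section II defines the model. Section III states, discusses and proves the results. Section IV works out two examples, and Section V lists open questions.

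## II. Opinion Dynamics with Polls and Non-Conformists

**1) Agents and opinions.** Each agent $i\in\mathcal V=\{1,\dots,n\}$ has an opinion $\xi^i(t)\in\mathbb R^d$, $t=0,1,\dots$ The state is $\Xi(t)=(\xi^i(t))_{i\in\mathcal V}$. We write $M(t)$ for the convex hull of the opinions, $R(t)$ for its Euclidean diameter, and $R_0=R(0)>0$.

**2) Underlying dynamics.** Each agent first computes a local average
$$\eta^i(t)=\sum\nolimits_j w_{ij}(t)\xi^j(t),\tag{1}$$
where the stochastic matrix $W(t)=(w_{ij}(t))$ may depend on $t$ and $\Xi(t)$.

**Assumption 1.** There are constants $\alpha,\varepsilon>0$ such that $w_{ij}(t)>0$ implies $w_{ji}(t)\ge\alpha$, and $\|\xi^i(t)-\xi^j(t)\|\le\varepsilon$ implies $w_{ij}(t)>0$. ⋆

In particular, $w_{ii}(t)\geq\alpha$. The main example is the *HK model*, in which $\eta^i$ is the mean of all opinions within distance $\varepsilon$ of $\xi^i$.

**3) Public opinion.** The public opinion is the result of a poll,
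$$\xi^{pub}(t)=\sum\nolimits_j\pi_j(t)\xi^j(t).$$

**Assumption 2.** The probability vectors $\pi(t)$ are independent copies of a random vector $\pi$. Its law has finite support and is invariant under permutations of the agents. ⋆

Hence $\mathbb E\pi_j=1/n$, so polls are unbiased. Among the possible values of $\pi$, let $k$ be the least number of nonzero entries, $\pi_*$ the least nonzero entry, and $P_*$ the least probability. We write $\pi(B)=\sum_{j\in B}\pi_j$, and similarly for other vectors.

Assumption 2 covers the mean over a random $k$-element subset, simulated in [1], and the full census of [2], where $k=n$. It also covers $m$ draws with replacement, where $k=1$ for every $m$.

**4) Opinion formation.** As in [1], the update is
$$\xi^i(t+1)=p_i(t)\xi^{pub}(t)+(1-p_i(t))\eta^i(t).\tag{2}$$
We take $p_i(t)=a_ih(t)$, where $a_i\in[0,1]$ and the *pressure* $h(t)\in(0,1)$ is non-increasing. The agents in $\mathcal C=\{i:a_i>0\}$ are *conformists*, and the others are *non-conformists*. We assume $c=|\mathcal C|\ge1$ and put
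$$a_*=\min_{i\in\mathcal C}a_i,\qquad a_\Sigma=\sum\nolimits_i a_i.$$

Assumptions 1 and 2 hold throughout. The hulls are nested: $M(t+1)\subseteq M(t)$.

## III. Consensus Caused by Polls

**Definition 1.** A solution *reaches consensus* if all opinions converge to a common limit $\xi^*$. Its $\varepsilon$-*consensus time* is $T_\varepsilon=\min\{t:R(t)\le\varepsilon\}$.

Since the hulls are nested, consensus is equivalent to $R(t)\to0$.

**Theorem 1.** (i) Consensus is reached almost surely from every initial condition if
$$k\le c+1\tag{3}$$
and
$$\limsup_{t\to\infty}h(t)\log t=\infty.\tag{4}$$

(ii) Consider the HK model with at least two non-conformists. If (4) fails, then for some initial condition the probability of consensus is at most $1/2$. If (3) fails and $d\ge2$, then for some initial condition no sequence of polls leads to consensus. ⋆

The next two theorems concern the HK model with constant pressure $h$. "With high probability" (w.h.p.) means with probability tending to one as $h\to0$, all other parameters being fixed. The *confidence graph* joins agents at distance at most $\varepsilon$. Put $L=\lceil h^{-3/2}\rceil$.

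**Definition 2.** An *epoch* is a maximal time interval $[\sigma,\sigma')$ on which the confidence graph is one and the same disjoint union of cliques. A clique is a *bloc* if it contains a conformist, and a *faction* otherwise. An epoch is *short* if $\sigma'-\sigma\le L$. It is *long* if it is not short and has at least two cliques.

An epoch with one clique never ends. After the first step of an epoch, each faction $B$ rests at a point $z_B$. Let $F$ be the union of the factions, and write $z_i=z_B$ for $i\in B$.

For $F\ne\emptyset$ and $\theta\in\mathbb R^F$, define $\Lambda(\theta)$ as the unique root of
$$\mathbb E\exp\Big(\sum\nolimits_{i\in F}\pi_i\big(\theta_i-\Lambda(\theta)\big)\Big)=1.\tag{5}$$
The root lies between $\min_i\theta_i$ and $\max_i\theta_i$, and it is smooth in $\theta$ by the implicit function theorem. Set
$$G(\theta)=\int_0^1\Lambda(u\theta)\frac{du}{u},\qquad I(\omega)=\sup_\theta\{\langle\theta,\omega\rangle-G(\theta)\}.\tag{6}$$
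The function $I$ is nonnegative, convex and lower semicontinuous. Since $G(\theta)\le\max_i\theta_i$, it is infinite unless $\omega$ is a probability vector. The *barrier* of a faction $B$ is
$$b_B=\min\Big\{I(\omega):\ \Big\|\sum\nolimits_{i\in F}\omega_iz_i-z_B\Big\|\le\varepsilon\Big\}.\tag{7}$$
Finally, let $b_*=\min_Bb_B$ and $\delta=ha_\Sigma/(n-|F|)\le h$.

**Theorem 2.** Consider the HK model with constant pressure $h$, and let (3) hold.

(i) There is a number $N$, depending only on $n$, such that for small $h$ every solution has at most $N$ epochs and at most $N$ instants outside epochs.

(ii) Fix $\zeta>0$. W.h.p., uniformly over initial conditions of bounded diameter, every long epoch has exactly one bloc and satisfies
$$|\delta\log(\sigma'-\sigma)-b_*|\le\zeta.$$
It ends when the bloc *meets* a faction, that is, when one of its members comes within $\varepsilon$ of it. Every faction $B$ met at that time has $b_B\le b_*+\zeta$. ⋆

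To state the main result, call a maximal set of agents with the same initial opinion a *party*. A party is *dissenting* if it contains no conformist. Suppose there are at least two dissenting parties, and let $K$ be the convex hull of their opinions.

The dissenting parties $E_1,\dots,E_r$ at the vertices $v_1,\dots,v_r$ of $K$ are called *extreme*. We order their sizes as $n_1\ge\dots\ge n_r$ and put $f_l=n_l+\dots+n_r$. For sets of non-conformists $\emptyset\ne B\subsetneq F$, let $\gamma=\gamma(|B|,|F|)>0$ solve
$$\mathbb E\big[e^{\gamma\pi(B)}\,\mathbf 1\{\pi(F\setminus B)=0\}\big]=1.\tag{8}$$
We show below that this root exists under (3). For $m$ draws with replacement, $\gamma=m\log(|F|/|B|)$.

**Theorem 3.** Consider the HK model with constant pressure $h$, and let (3) hold. Fix an initial condition with at least two dissenting parties such that either

(a) all agents outside the extreme parties start in the relative interior of $K$; or

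(b) $d\ge2$, there are at least $d+1$ dissenting parties, and the vector of the parties' opinions lies outside a certain set of Lebesgue measure zero.

Then there are $\varepsilon_0,C_0>0$ such that, for each $\varepsilon<\varepsilon_0$, the following hold w.h.p.

(i) The extreme parties stay at their vertices until a single bloc absorbs them, one at a time, in order of non-increasing size.

(ii) The consensus satisfies $\|\xi^*-v_l\|\le\varepsilon+hR_0$ for an extreme party $E_l$ of the smallest size, $n_l=n_r$.

(iii) The $\varepsilon$-consensus time satisfies
$$\Big|h\log T_\varepsilon-\Gamma\log\frac1\varepsilon\Big|\le C_0,\qquad \Gamma=\frac1{a_\Sigma}\max_{1\le l<r}(n-f_l)\,\gamma(n_l,f_l).\quad\star$$

### A. Discussion

**First**, the outcome in Theorem 3 has a simple explanation. The members of a bloc do not, on average, move it by answering polls. The bloc therefore hovers around the mean of those who remain *outside* it. A large faction is polled often, so it is reached early, and once absorbed it stops pulling. The last faction left attracts the whole group.

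**Second**, two non-conformists change the time scales. If all $p_i\ge h$, then [1] gives $T_\varepsilon\le\lceil h^{-1}\log(R_0/\varepsilon)\rceil$. In Theorem 3 it is $\log T_\varepsilon$ that has this order. Likewise, the condition $\sum_th(t)=\infty$ of [1] gives way to (4), which resembles the cooling condition of simulated annealing [14].

A lone non-conformist $j$ does not have this effect. Every agent then gives $j$ a weight of at least $\alpha a_*h(t)\pi_j(t)$. Hence $R(t+1)\le(1-\alpha a_*h(t)\pi_j(t))R(t)$, and $\sum_th(t)=\infty$ still suffices.

**Third**, reciprocity cannot be dropped from Theorem 1. Place two non-conformists with confidence radius $1/4$ at $\pm1$, and a conformist with radius $3$ at $0$. If $h\le1/3$, the conformist never leaves $[-1/2,1/2]$ and the others never move. HK dynamics with unequal radii can fail to converge even without pressure [15].

The proofs use four known tools: Lorenz's bound on products of reciprocal matrices [16], convex comparison functions [17], the HK energy [18], and the Gärtner–Ellis theorem [19]. The random vector in (14) below is a truncated perpetuity. Scalar perpetuities with small discount rates were studied by Blanchet and Glynn [20], and we claim no novelty for the idea of the integrated root in (6).

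### B. Proof of Theorem 1

By (3) and permutation invariance, each non-conformist $j$ has a possible poll $\pi^{(j)}$ that is supported in $\mathcal C\cup\{j\}$ and gives $j$ positive weight. The *total pressure* of a time interval is the sum of $h(t)$ over it. With $\nu=1/(1-h(0))$, we have $1-h(t)\ge e^{-\nu h(t)}$.

We also need the fact that all diagonal entries of any product $W(t-1)\cdots W(s)$ are at least $\beta=\alpha^{n-1}$, cf. [16]. To see this, apply the factors in turn to a coordinate vector. Its support never shrinks. If the support does not grow at some step, reciprocity shows that its members put no weight outside it, so the least positive entry does not decrease. The support grows at most $n-1$ times, and each time that entry keeps at least a fraction $\alpha$ of its value.

**Step 1: polling one agent attracts the conformists.** Fix $t_0$ with $R(t_0)>0$. Choose two opinions $x$ and $x'=\xi^b(t_0)$ at distance $R(t_0)$. For $t\ge t_0$, put
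$$u_i(t)=\langle x-\xi^i(t),\,x-x'\rangle/R(t_0)\in[0,R_0].$$
These scalars obey (1), (2) with the same weights. Since $\|\xi^i(t)-x'\|\le R(t_0)$, we have $\|\xi^i(t)-x\|^2\le2R_0u_i(t)$. Set $\chi=\varepsilon^2/(8R_0)$. Any two agents with $u_i,u_j\le\chi$ are then within $\varepsilon$ of each other.

Let $U(t)=\max_{i\in\mathcal C}u_i(t)$. Suppose that throughout $[s,s')$ the poll is $\pi^{(j)}$ and
$$u_j(t)\le\chi/2,\qquad U(t)>\chi.\tag{9}$$
We claim that the total pressure of $[s,s')$ is bounded by a constant.

Indeed, (9) gives $u^{pub}\le\vartheta U$ with $\vartheta=1-\pi_*/2$. Choose $q\ge1$ with $n\vartheta^q\le\alpha\beta a_*/2$, and let $\psi_i=u_i^q$. By convexity,
$$\psi_i(t+1)\le(1-p_i(t))(W(t)\psi(t))_i+p_i(t)\vartheta^qU(t)^q.$$
The row vector $\phi(t)=\mathbf 1^\top W(s'-1)\cdots W(t)$, with $\phi(s')=\mathbf 1^\top$, has entries at least $\beta$ and sum $n$. Also $(W\psi)_i\ge\alpha U^q$ for a conformist attaining $U$. Therefore
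$$\phi(t+1)\psi(t+1)\le\phi(t)\psi(t)-h(t)(\alpha\beta a_*-n\vartheta^q)U(t)^q.$$
Summing over $t$ bounds the total pressure by
$$\tau=\frac{2n(R_0/\chi)^q}{\alpha\beta a_*}.$$

**Step 2: a prescribed run of polls shrinks the hull.** Condition (4) implies $\sum_th(t)=\infty$. Cut time into consecutive *stages*, each the shortest interval of total pressure greater than $\tau$. Group them into *campaigns* of $2n-c$ stages. A campaign has total pressure at most $\tau'=2n(\tau+1)$.

We prescribe one poll for each stage. In stage $i\le n$ it is a fixed poll giving agent $i$ positive weight. The remaining stages use the polls $\pi^{(j)}$, one stage for each non-conformist $j$. A campaign *succeeds* if all its polls are the prescribed ones.

Suppose a successful campaign starts at $t_0$ with $R(t_0)\ge\rho>0$, and define $u$ as in Step 1. We have
$$u_i(t+1)\ge(1-h(t))(W(t)u(t))_i+a_ih(t)u^{pub}(t).$$
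With $\kappa=\beta e^{-\nu\tau'}$, it follows that for $s\le t$ within the campaign, its endpoint included,
$$u_i(t)\ge\kappa\Big(u_i(s)+a_i\sum\nolimits_{s\le t'<t}h(t')u^{pub}(t')\Big).\tag{10}$$
In particular, $u_b\ge\kappa\rho$ throughout. From the end of stage $b$ onward, every conformist thus has $u_i\ge\rho_1:=\kappa^2a_*\pi_*\tau\rho$.

By Step 1, (9) fails at some instant $t$ of the stage that uses $\pi^{(j)}$. Either $u_j(t)>\chi/2$, or $j$ is within $\varepsilon$ of a conformist and $u_j(t+1)\ge\alpha\rho_1$. By (10), at the end of the campaign all agents satisfy
$$u_i\ge\rho_2:=\kappa\min(\chi/2,\alpha\rho_1).$$
The point $x\in M(t_0)$ is then at distance at least $\rho_2$ from the new hull.

Nested nonempty compact sets converge in the Hausdorff metric, so this can happen only finitely often for each $\rho$. Hence $R(t)\to0$ whenever infinitely many campaigns succeed.

**Step 3: infinitely many campaigns succeed.** The successes are independent events. By time $t$, at least $\lfloor th(t)/\tau'\rfloor$ campaigns are complete, and each has at most $\tau'/h(t)$ steps. Their success probabilities sum to at least
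$$\lfloor th(t)/\tau'\rfloor\,P_*^{\tau'/h(t)}.$$
Along a sequence with $h(t)\log t\to\infty$, this quantity is $t^{1-o(1)}$. The second Borel–Cantelli lemma proves (i).

**Step 4: necessity of (3).** Let $k\ge c+2$ and $d\ge2$. Put the non-conformists at distinct points $z_j$ of a circle, and the conformists at its center. Every poll includes at least two non-conformists. So the finitely many points
$$\sum\nolimits_{j\notin\mathcal C}\pi_jz_j\big/\pi(\mathcal V\setminus\mathcal C)$$
lie strictly inside the circle, as does the convex hull $S$ of these points and the center. Scale the picture so that $S$ is farther than $\varepsilon$ from the circle and the $z_j$ are more than $\varepsilon$ apart. By induction, the conformists stay in $S$ and nobody else moves.

**Step 5: necessity of (4).** If (4) fails, then $h(t)\le H/\log(t+2)$ for some $H$. Cut time into consecutive *periods*, each the shortest interval of total pressure at least $1$. If $\sum_t h(t)<\infty$, a final interval of smaller total pressure is left over.

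Call a period *bad for $j$* if the sum of $h(t)\pi_j(t)$ over it is less than $1/(2n)$. For a period starting at $s$, Hoeffding's inequality bounds the probability of this by
$$e^{-1/(4n^2h(s))}\le(s+2)^{-1/(4n^2H)}.$$
The probability that some agent ever has $\ell$ consecutive bad periods is thus at most $n\sum_{s\ge0}(s+2)^{-\ell/(4n^2H)}$. Fix $\ell$ so that this is at most $1/2$, and suppose no such run occurs.

Place the agents on a line, with non-conformists at both $0$ and $R_0$ and nowhere else, and all conformists at $R_0/2$. Let $j$ be an agent at $R_0$, and put $u(t)=\min_{i\in\mathcal C}\xi^i(t)/R_0$. As long as the three groups do not interact,
$$u(t+1)\ge(1-h(t))u(t)+a_*h(t)\pi_j(t).$$
Going back from $t$ by total pressure at most $2\ell+2$, we either reach time $0$ or cover a period that is not bad for $j$. Hence
$$u(t)\ge\kappa':=a_*e^{-\nu(2\ell+2)}/(2n).$$
The same bound holds at the other end. If $R_0>\varepsilon/\kappa'$, the groups never interact. This proves (ii). ∎

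### C. Proof of Theorem 2

Here $R_0$ may be any upper bound on the initial diameter. By (2), $\|\xi^i(t+1)-\eta^i(t)\|\le hR_0$. If $t$ belongs to an epoch, the members of a clique share one local average, so the clique has diameter at most $hR_0$ at time $t+1$. For small $h$, an epoch can therefore end only by gaining an edge.

**Step 1: the number of epochs.** Consider the energy
$$\mathcal E=\sum\nolimits_{i,j}\min(\|\xi^i-\xi^j\|^2,\varepsilon^2).$$
Replacing all $\xi^i$ by their HK averages $\eta^i$ lowers $\mathcal E$ by at least $4\sum_i\|\eta^i-\xi^i\|^2$ [18].

On a fixed connected graph, $\sum_i\|\eta^i-\xi^i\|^2$ is a quadratic form that vanishes only at consensus. There are finitely many graphs on at most $n$ vertices. Arguing coordinatewise, the form is thus at least $\kappa_n$ times the squared diameter of the opinions, with $\kappa_n>0$ depending only on $n$.

At an instant outside epochs, some connected component has opinion diameter greater than $\varepsilon$. The pressure changes $\mathcal E$ by at most $4n^2\varepsilon hR_0$. For small $h$, at such instants,
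$$\mathcal E(t+1)\le\mathcal E(t)-\kappa_n\varepsilon^2.\tag{11}$$
So at most $n^2/\kappa_n$ of them occur in a row.

Let $Q(t)$ count the ordered non-adjacent pairs, so that $\mathcal E(t)\ge\varepsilon^2Q(t)$. Let $t$ be the last instant of an epoch and $t'$ the first instant of the next. If $t'=t+1$, edges were only gained, and $Q(t')<Q(t)$. Otherwise (11) gives, for small $h$,
$$\varepsilon^2Q(t')\le\mathcal E(t+1)-\kappa_n\varepsilon^2\le\varepsilon^2Q(t)+n^2h^2R_0^2-\kappa_n\varepsilon^2<\varepsilon^2Q(t).$$
There are thus at most $n^2$ epochs, which proves (i).

Epochs start at stopping times. By (i) and the strong Markov property, it suffices to prove (ii) for one epoch with $\sigma=0$, uniformly in its initial state. We place the origin in $M(0)$.

**Step 2: the first $L$ steps.** For a clique $B$, let $y_B$ be its centroid and $a_B$ the mean of $a_i$ over it. For $t<\sigma'$,
$$y_B(t+1)=y_B(t)+ha_B\big(\xi^{pub}(t)-y_B(t)\big).$$
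Compare this with the deterministic recursion
$$\hat y_B(t+1)=\hat y_B(t)+ha_B\Big(\sum\nolimits_{B'}\tfrac{|B'|}{n}\hat y_{B'}(t)-\hat y_B(t)\Big),\qquad\hat y(0)=y(0).\tag{12}$$
The matrix of (12) is stochastic. Hence $y_B(t)-\hat y_B(t)$ is a sum of the earlier polling errors $\xi^{pub}(s)-\frac1n\sum_i\xi^i(s)$, with deterministic coefficients in $[0,h]$.

These errors are martingale differences of norm at most $R_0$, and $h^2L=O(h^{1/2})$. By Azuma's inequality, the sum exceeds $h^{1/5}$ in norm with probability exponentially small in $h^{-1/10}$. A union bound shows that, w.h.p.,
$$\|\xi^i(t)-\hat y_B(t)\|\le h^{1/5}+hR_0\qquad(i\in B,\ 1\le t\le\min(L,\sigma')).\tag{13}$$

If $F\neq\emptyset$, let $\bar z$ be the mean of $z_i$ over $F$. Each step of (12) multiplies the largest distance of a bloc from $\bar z$ by at most $1-ha_*/n^2$. If $F=\emptyset$, each step multiplies the diameter of the $\hat y_B$ by at most $1-ha_*/n$, since all of them put at least the weight $ha_*/n$ on a common point.

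As $hL\to\infty$, any two blocs would be adjacent at time $L$. So w.h.p. a long epoch has exactly one bloc. This bloc is $\mathcal V\setminus F$, and its coefficient $ha_B$ equals $\delta$.

**Step 3: large deviations of accumulated polls.** For independent polls $\pi^0,\dots,\pi^{L-1}$, define
$$D_0=1,\quad D_{s+1}=(1-\delta\pi^s(F))D_s,\quad\Omega_i=\delta\sum\nolimits_{s<L}D_s\pi^s_i\quad(i\in F).\tag{14}$$
By Hoeffding's inequality, $\sum_s\pi^s(F)\ge L/(2n)$ except with probability $e^{-L/(2n^2)}$. For small $h$, therefore,
$$\mathbb P(D_L>h)\le e^{-L/(2n^2)}.\tag{15}$$
Since $\delta L\to\infty$, this is negligible compared with $e^{-C/\delta}$ for every constant $C$.

Fix $\theta$. By (5) and successive conditioning, the variable
$$Z=\exp\sum\nolimits_{s<L}\sum\nolimits_{i\in F}\pi_i^s\big(D_s\theta_i-\Lambda(D_s\theta)\big)$$
has mean $1$. Moreover,
$$\langle\theta,\Omega\rangle=\delta\log Z+\sum\nolimits_{s<L}(D_s-D_{s+1})\frac{\Lambda(D_s\theta)}{D_s}.$$
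The last term is a Riemann sum on $[D_L,1]$ of mesh at most $\delta$. It equals $G(\theta)+o(1)$ uniformly on $\{D_L\le h\}$. Both it and $\langle\theta,\Omega\rangle$ are always at most $\|\theta\|_\infty$ in absolute value, so $Z\le e^{2\|\theta\|_\infty/\delta}$. Together with (15), this gives
$$\delta\log\mathbb Ee^{\langle\theta,\Omega\rangle/\delta}\to G(\theta).$$
In particular, $G$ is convex. It is also finite and differentiable everywhere. Under these conditions the Gärtner–Ellis theorem [19, Theorem 2.3.6] states that
$$\limsup\delta\log\mathbb P(\Omega\in S)\le-\inf_SI,\qquad\liminf\delta\log\mathbb P(\Omega\in S')\ge-\inf_{S'}I\tag{16}$$
for closed $S$ and open $S'$.

We also need an upper bound on $I$. Keeping only the poll $\pi^{(j)}$ in (5) shows that $\Lambda(\theta)\ge\max_j\theta_j-C_1$, where $C_1=(1-\log P_*)/\pi_*$.

Let $\omega$ be a probability vector with least entry $w>0$. Adding a constant to all $\theta_i$ does not change $\langle\theta,\omega\rangle-G(\theta)$. So assume $\max\theta_i=0$ and $\min\theta_i=-\lambda$. Then $\Lambda(u\theta)\ge-\min(C_1,u\lambda)$, and
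$$\langle\theta,\omega\rangle-G(\theta)\le-\lambda w+C_1\big(1+\log^+(\lambda/C_1)\big).$$
Using $\log^+x\le wx-\log w$, we obtain
$$I(\omega)\le C_1\big(1-\log\min\nolimits_i\omega_i\big).\tag{17}$$

**Step 4: the end of a long epoch.** By compactness, it suffices to treat sequences $h\to0$ along which the partition into one bloc and factions is fixed and $z_i\to z_i^0$.

For the points $z^0_i$, the barrier (7) is a convex function of the radius. It is finite for positive radii by (17), and hence continuous there. The actual barrier $b_B$ lies between its values at radii $\varepsilon\pm o(1)$, so it converges to its value at $\varepsilon$.

For $1\le t<\sigma'$, the centroid $y$ of the bloc satisfies
$$y(t+1)=\big(1-\delta\,\pi(t)(F)\big)y(t)+\delta\sum\nolimits_{i\in F}\pi_i(t)z_i+e(t),\qquad\|e(t)\|\le h^2R_0.$$
For $t>L$, define $\Omega(t)$ and $D_L(t)$ by (14) with $\pi^s=\pi(t-1-s)$. Iterate the recursion $L$ times and note that $Lh^2\to0$. If $t\le\sigma'$ and $D_L(t)\le h$, then every member of the bloc is within a deterministic $o(1)$ of $\sum_i\Omega_i(t)z_i^0$.

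Fix a small $\varsigma>0$. If the bloc meets $B$ at time $\sigma'=t>L$, then either $D_L(t)>h$ or
$$\Big\|\sum\nolimits_i\Omega_i(t)z^0_i-z^0_B\Big\|\le\varepsilon+\varsigma.$$
Conversely, if this norm is less than $\varepsilon-\varsigma$ and $D_L(t)\le h$, then $\sigma'\le t$. The latter events are independent for $t=2L,3L,\dots$

Apply (15) and (16), and let $\varsigma\to0$ using continuity in the radius. Uniformly in $t>L$ and $j\ge2$,
$$\mathbb P(\sigma'=t\text{ and the bloc meets }B)\le e^{-(b_B-o(1))/\delta},\tag{18}$$
$$\mathbb P(\sigma'>jL)\le\big(1-e^{-(b_*+o(1))/\delta}\big)^{j-1}.\tag{19}$$
By (19), w.h.p. $\sigma'\le e^{(b_*+\zeta/2)/\delta}$. Summing (18) up to this time rules out ending at a faction with $b_B>b_*+\zeta$. Summing it over $L<t\le e^{(b_*-\zeta)/\delta}$ rules out an early end. This proves (ii). ∎

### D. Proof of Theorem 3

All $O(1)$ terms below are bounded independently of $\varepsilon$ and $h$. We work on the event that Theorem 2(ii) holds with $\zeta=1$ and that (13) holds in every epoch.

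**Step 1: the cost of concentrating the polls on one faction.** For $\emptyset\ne B\subsetneq F$, put
$$\varphi_B(x)=\mathbb E\big[e^{x\pi(F)}\mathbf 1\{\pi(F\setminus B)=0\}\big].$$
This function is convex, and $\varphi_B(0)<1$. The polls $\pi^{(j)}$, $j\in B$, give $\varphi_B'(0)>0$. So (8) has a unique positive root $\gamma$, which by symmetry depends only on $|B|$ and $|F|$.

Adding an agent $j\in F\setminus B$ to $B$ strictly increases $\varphi_B$, because $\pi^{(j)}$ then contributes. Hence *$\gamma$ is strictly decreasing in $|B|$.*

For $0<x\le1$, let $J_B(x)=\min\{I(\omega):\omega(F\setminus B)\le x\}$. The convex function $G$ is the conjugate of $I$, and Slater's condition holds by (17). Lagrange duality gives
$$J_B(x)=\sup_{\lambda\ge0}\Big\{\int_0^\lambda g(u)\frac{du}u-\lambda x\Big\},\qquad g(u)=-\Lambda(-u\mathbf 1_{F\setminus B}).\tag{20}$$
Here $0\le g(u)\le u$. Splitting (5) according to whether $\pi(F\setminus B)=0$, we find
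$$0\le1-\varphi_B(g(u))\le e^{g(u)-\pi_*u}.$$
Thus $0\le\gamma-g(u)\le e^{\gamma-\pi_*u}/\varphi_B'(0)$. The integral in (20) is therefore $\gamma\log^+\lambda+O(1)$, and
$$J_B(x)=\gamma(|B|,|F|)\log(1/x)+O(1).\tag{21}$$

**Step 2: the interior factions are absorbed first.** Assume (a), and work in the affine hull of $K=M(0)$. Call the agents outside the extreme parties *moderates*. The *depth* of a point of $K$ is its distance to the boundary. Depth is concave and 1-Lipschitz.

Choose $\rho>0$ with two properties. All moderates start at depth at least $2\rho$. The mean of all opinions has depth at least $2\rho$ whenever the extreme parties are at their vertices. The second property can be arranged by concavity, since the mean opinion of the extreme parties is an interior point.

Consider an epoch with at least two factions, each of which is either an extreme party at its vertex or lies at depth at least $\rho$. There is $\mu>0$ such that every $v_l$ is at distance at least $\mu$ from the convex hull of the other vertices and the points of depth at least $\rho$. If $E_l$ is a faction, every probability vector $\omega$ satisfies
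$$\mu\,\omega(F\setminus E_l)\le\Big\|\sum\nolimits_i\omega_iz_i-v_l\Big\|\le R_0\,\omega(F\setminus E_l).$$
So $b_{E_l}$ lies between $J_{E_l}(\varepsilon/\mu)$ and $J_{E_l}(\varepsilon/R_0)$. By (21),
$$b_{E_l}=\gamma(n_l,|F|)\log(1/\varepsilon)+O(1).\tag{22}$$

Now suppose all extreme parties are factions, and let $B$ be a faction of depth at least $\rho$. Then $z_B=\lambda\bar z+(1-\lambda)z'$ with $\lambda=\rho/(\rho+R_0)$ and some $z'\in K$. Hence $z_B=\sum_i\omega_iz_i$ for a probability vector with all $\omega_i\ge\lambda/n$. By (17),
$$b_B=O(1).\tag{23}$$

Take $\varepsilon$ so small that $4N\varepsilon<\rho$, the vertices are more than $4\varepsilon$ apart, and the barriers (22) exceed the barriers (23) by more than $1$. Time splits into at most $2N$ *pieces*: the epochs and the single instants outside them.

Suppose that at the start of a piece the extreme parties are unmoved and all moderates have depth at least $\rho'\in[\rho,2\rho]$. The extreme parties are then isolated, and they stay unmoved through that piece. We claim that, unless the piece is a long epoch with no moderate faction, it ends with all moderates at depth at least $\rho'-2\varepsilon$. There are three cases.

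- *A single instant.* Averaging among moderates preserves the depth bound, and the pressure moves each agent by at most $hR_0$.
- *A short epoch.* The recursion (12) preserves the depth bound by the choice of $\rho$, and (13) applies.
- *A long epoch with a moderate faction.* By (22), (23) and Theorem 2, the bloc ends within $\varepsilon+hR_0$ of a moderate faction. The factions keep their depth.

The total loss of depth is at most $4N\varepsilon<\rho$, so the claim applies to successive pieces. Not all pieces can be finite. Hence the solution reaches a long epoch whose factions are exactly $E_1,\dots,E_r$. By (23), all earlier pieces have length at most $e^{O(1)/h}$.

**Step 3: the extreme parties are absorbed in order of size.** Consider a long epoch whose factions are two or more extreme parties. By (22) and the monotonicity of $\gamma$, for small $\varepsilon$ any party smaller than the largest remaining one has barrier greater than $b_*+1$. So the bloc meets a largest remaining party $E_l$.

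At that time $\sigma'$, the bloc and $E_l$ together have diameter at most $\varepsilon+hR_0$ and no other neighbors. A member of the bloc that is adjacent to $E_l$ is adjacent to all these agents, and each gives it weight at least $1/n$. One step later their diameter is at most
$$(1-1/n)(\varepsilon+hR_0)+2hR_0\le\varepsilon.$$
The next epoch thus starts at $\sigma'$ or $\sigma'+1$. Its bloc contains $E_l$ and lies within $2\varepsilon$ of $v_l$.

In this epoch, (12) moves the bloc straight toward the mean $\bar z$ of the remaining extreme parties. If at least two remain, $\bar z$ is not a vertex, so the segment $[v_l,\bar z]$ contains no other vertex of $K$. There are finitely many such segments. For small $\varepsilon$, (13) therefore shows that the epoch is long, and the argument repeats.

If only one party remains, $\bar z$ is its vertex. By (12) and (13), the bloc meets it within $L$ steps. All opinions are then within $\varepsilon+hR_0$ of that vertex, and so is the consensus $\xi^*$, which exists by Theorem 1. The graph is complete at most one step later. This proves (i) and (ii).

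The time $T_\varepsilon$ lies between the length of the longest finite piece and $2N$ times that length. By Theorem 2 and (22), the $l$-th long epoch of this step satisfies
$$h\log(\sigma'-\sigma)=\frac{n-f_l}{a_\Sigma}\,\gamma(n_l,f_l)\log\frac1\varepsilon+O(1).$$
Taking the maximum over $l<r$ proves (iii).

**Step 4: case (b).** Let $Y$ be the $s\times d$ matrix of the opinions of all $s$ parties. For small $\varepsilon$, the parties are the cliques of the first epoch. The recursion (12) is the Euler scheme, with step $h$, for a linear system $\dot Y=AY$.

Exclude those $Y$ for which two rows of $e^{uA}Y$ coincide at some $u\ge0$. They have the form $e^{-uA}Y'$, where $Y'$ has two equal rows. So they lie in finitely many smooth images of spaces of dimension $sd-d+1<sd$, which is a null set. Exclude also the null set on which some $d+1$ parties lie in a hyperplane. Then $\bar z$ and all non-extreme dissenting parties lie in the interior of $K$.

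Along the linear flow, all blocs converge to $\bar z$, as in Step 2 of the preceding proof. Fix $u_0>0$ at which they are all in the interior of $K$. Let $\varepsilon$ be less than half the least distance between two rows on $[0,u_0]$.

By (13), w.h.p. the first epoch lasts beyond $t_0=\lfloor u_0/h\rfloor$. At time $t_0$, condition (a) holds with the same extreme parties and with $\rho$ independent of $h$ and $\varepsilon$. Steps 2 and 3 are uniform over such states, so they apply from $t_0$ onward. The delay $t_0$ changes $h\log T_\varepsilon$ by $o(1)$. ∎

## IV. Examples

Both examples use the HK model with constant pressure and polls of $m$ draws with replacement. For such polls, replacing every agent by the same number of identical copies leaves the dynamics unchanged. So the required smallness of $h$ and $\varepsilon$ does not depend on the population size when the proportions are fixed.

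### Two camps

Let $d=1$. Place $n_1$ non-conformists at $0$, and $n_2<n_1$ at $1$. Put all other agents at $\bar z=n_2/(n_1+n_2)$, and take any $\varepsilon<\bar z$. Under a census this state is an equilibrium.

Under random polls, the first epoch is w.h.p. long, by (13). With $s_l=n_l/(n_1+n_2)$, formula (20) gives the barriers exactly:
$$b_l=m\max_{\lambda\ge0}\Big\{-\int_0^\lambda\log\big(s_l+(1-s_l)e^{-u}\big)\frac{du}u-\varepsilon\lambda\Big\}.$$
For $l=1$ the maximum is attained at some $\lambda>0$, because $1-s_1>\varepsilon$. For $\lambda>0$, the expression in braces strictly decreases in $s_l$. Hence $b_1<b_2$, and w.h.p. the bloc meets the larger camp first.

Since $\varepsilon<1/2$, the merging argument in Step 3 of the last proof applies. W.h.p., therefore, $\xi^*\ge1-\varepsilon-h$. No further restriction on $\varepsilon$ is needed here.

For instance, take 400 non-conformists at $0$, 500 conformists at $0.2$, 100 non-conformists at $1$, and $\varepsilon=0.1$. Nine tenths of the group start at or below $0.2$, which is also the expected result of the first poll. Yet w.h.p. the consensus is at least $0.9-h$.

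### Random opinions in a square

Draw the initial opinions independently and uniformly from $[-1,1]^2$, and let at least three agents be non-conformists. Almost surely, all parties are single agents and condition (b) holds.

Fix such an initial condition and a sufficiently small $\varepsilon$. W.h.p. the group agrees, to within $\varepsilon+hR_0$, on the initial opinion of one individual at a corner of the non-conformists' convex hull. If that hull has $r$ corners, the constant in Theorem 3 is
$$\Gamma=\frac m{a_\Sigma}\max_{2\le f\le r}(n-f)\log f.$$

## V. Conclusions

Under Assumptions 1 and 2 and conditions (3), (4), group pressure produces consensus even when most agents ignore it. Sampling error carries the conformists to clusters that a census can leave isolated. In the weak-pressure HK setting of Theorem 3, this takes exponentially long and selects a smallest extreme party.

Several questions remain. Theorems 2 and 3 are limit statements as $h\to0$, and they do not locate the consensus under strong pressure. The exact poll-size threshold for scalar opinions is not determined here, nor is the long-run behavior when (3) fails. It would also be useful to know whether discarding outliers from polls, as suggested in [1], removes the advantage of small extreme parties while preserving consensus.
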